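# Detecting Change-Points under Rapidly Varying Calibrations: Entropy Thresholds for Ordinal Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal pattern methods tolerate an unknown monotone calibration as long as it rarely changes. We study calibrations that may change at every time point and are only known to belong to a given class, whose size we measure by a combinatorial entropy $\eta$. Consider a series of length $n$ made of a fixed number of stationary K-processes with continuous marginals and no ties. If $\eta=o(n)$, a blind recalibration recovers all but $o(n)$ of the ordinal patterns of any fixed order. Maximum Mean Discrepancy then consistently locates a single change in their distribution. For finite-state and for linear classes, $\eta=o(n)$ is also necessary for recovery. Under a sub-Gaussian condition on the dependence, the location error is $O_P(\eta)$, and no better bound in terms of $\eta$ is possible. For geometrically mixing signals with regular conditional laws and non-random calibrations, block tests keep the limit law and local power they have on undistorted data if $\eta\le n^\alpha$ with $\alpha<1/2$. The exponent $1/2$ is sharp for the underlying expansion.

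## 1 INTRODUCTION

A change in a recorded time series may come from the system under study or from the measuring device. In biophysical recordings, the response of the device is typically monotone, but unknown and variable in time. Ordinal patterns (Bandt and Pompe, 2002) are attractive here because a fixed monotone response leaves them unchanged. Sinn, Ghodsi and Keller (2012) combined them with Maximum Mean Discrepancy (MMD) and obtained a change-point estimator that remains consistent if the calibration is reset at a vanishing fraction of the time points.

Their argument uses that almost every short window sees a single calibration. It does not apply to a gain modulated by respiration, to mains interference, or to sensors that are read in turn. Such distortions can alter a positive fraction of all patterns, and so can both hide and imitate a change. This raises the question of which time-varying calibrations can be tolerated by any method, and at what cost.

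We show that it is enough to bound the entropy $\eta$ of the class of possible calibrations, however fast they vary. The class is given to the method, whereas the law of the signal is not. We assume a fixed number of stationary regimes with continuous marginals and no ties, and prove the following.

1. **Recovery.** If the regimes are K-processes and $\eta=o(n)$, all but $o(n)$ of the ordinal patterns of each order can be recovered. No mixing rate, moment or smoothness is needed, and the calibration may depend on the signal. For every finite-state class and every linear class, the condition $\eta=o(n)$ is necessary, even for white noise (Theorems 1 and 4).
2. **Location.** In the same setting, a single change in the ordinal pattern distributions at a fixed fraction of the sample is located consistently. Under a sub-Gaussian condition, the error is $O_P(\eta)$ time points. This is optimal in the worst case over classes (Theorems 2 and 5).
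3. **Testing.** Suppose that the signal is geometrically mixing with regular conditional laws, and that the calibration is non-random. If $\eta\le n^\alpha$ with $\alpha<1/2$, the pattern frequencies of the undistorted signal can be reproduced to within $o_P(n^{-1/2})$, up to a constant that cancels when blocks are compared. This is impossible for a certain class with $\eta=O(\sqrt n\log n)$ (Theorems 3 and 6).

Our signals are less general than those of Sinn et al., who need only stationary ergodic increments. Remark 2 shows that, in their generality, a calibration of period two already destroys identifiability. Our estimators are explicit, but we do not claim that they can be computed quickly.

Section 2 introduces the entropy and the recalibration. Section 3 treats location and testing and reviews related work. The lower bounds are in Section 4, and Section 5 gives our conclusions.

## 2 OUTLINE OF THE METHOD

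We observe
$$Z_t=h_t(U_t),\qquad t\in[n]:=\{1,\dots,n\},$$
where each $h_t:(0,1)\to\mathbb R$ is strictly increasing. We call $U$ the *signal* and $h=(h_t)$ the *calibration*. The set $[n]$ is cut at unknown non-random points into $\nu$ intervals. On each interval, $U_t$ follows a process indexed by $\mathbb Z$, called a *regime*. The regimes may depend on each other in any way. Unless stated otherwise, $h$ may be random and may depend on the signal.

In asymptotic statements, $\nu$ and the laws of the regimes are fixed. The change-points and the calibration may vary with $n$. We use the following conditions.

(A1) Each regime is strictly stationary, $U_t$ is uniform on $(0,1)$, and $\mathbb P(U_s=U_t)=0$ for $s\ne t$.

(A2) Each regime is a K-process. That is, every finite-valued process obtained from it by a shift-invariant measurable rule has a trivial tail $\sigma$-field.

(A3) Put $B_t(u):=\mathbf 1\{U_t\le u\}$. There is a constant $\kappa$ such that, in each regime, for all finite $S\subset\mathbb Z$, $u\in(0,1)$ and $x\in\mathbb R$,
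$$\mathbb E\exp\Big(x\sum_{t\in S}(B_t(u)-u)\Big)\le\exp(\kappa x^2|S|/2).$$

Uniformity in (A1) is a normalization, since the quantile function of a continuous marginal can be absorbed into $h_t$. Condition (A2) implies ergodicity. It holds for every stationary function of an i.i.d. sequence (Rokhlin and Sinai, 1961), and hence for GARCH processes and for linear processes with long memory. Condition (A3) is used only for rates and is discussed in Remark 1.

The *ordinal pattern* of order $d$ at time $t$ is the permutation $\pi=(r_0,\dots,r_d)$ of $\{0,\dots,d\}$ for which $U_{t-r_0}>\dots>U_{t-r_d}$. Patterns of other sequences are defined in the same way, with ties broken by a fixed rule. *White noise* means an i.i.d. uniform signal.

### 2.1 THE ENTROPY OF A CLASS OF CALIBRATIONS

The *level curves* of $h$ are the vectors $h(u):=(h_1(u),\dots,h_n(u))$ for $u\in(0,1)$. A *class* is a Borel set $Q\subset\mathbb R^n$ containing at least two curves. We say that $h$ *belongs to* $Q$ if all its level curves do.

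The *comparison sets* and the *entropy* of $Q$ are
$$\mathcal S:=\big\{\{t:q_t>q'_t\}\ :\ q,q'\in Q\big\},\qquad \eta=\eta(Q):=\log(2|\mathcal S|).$$
Note that $\eta>1$. The following examples indicate the scope of the definition.

*Resets.* Let $Q$ consist of the piecewise constant curves with at most $K\ge1$ jumps. The indicator of a comparison set has at most $2K$ jumps, so $\eta=O(K\log(en/K))$. The condition $K=o(n)$ of Sinn et al. therefore gives $\eta=o(n)$.

*Finite-state classes.* Let $\mathcal C\subset\{1,\dots,J\}^n$ be a nonempty set of schedules, and put
$$Q=\{(y_{c_t})_t:\ c\in\mathcal C,\ y\in\mathbb R^J\}.$$
This describes $J$ arbitrary increasing maps, used according to an unknown schedule from $\mathcal C$. Here $|\mathcal S|\le|\mathcal C|^2\,2^{J^2}$. For fixed $J$, we get $\eta=o(n)$ for the words of any subshift of zero topological entropy, and for the outputs of any generator with a seed of $o(n)$ bits.

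*Linear classes.* Let $Q$ be a linear space of dimension $D$ containing the constants. Its comparison sets shatter no $D+1$ points (Dudley, 1978). Sauer's lemma gives $|\mathcal S|\le\sum_{j\le D}\binom nj$, so $\eta=O(D\log(en/D))$. Applying the same count to pairs of periods gives $\eta=o(n)$ for all calibrations whose unknown period is at most a given $P=o(n)$.

*Modulation.* Let $h_t(u)=a_tg(u)+a'_t$ with $g$ strictly increasing and $a_t>0$, where $a$ and $a'$ are trigonometric polynomials with $r$ unknown frequencies. The difference of two level curves consists of $n$ polynomials of degree at most $n+1$ in $O(r)$ parameters. The bound of Warren (1968) on sign patterns gives $\eta=O(r\log n)$.

If curves of $Q$ may be spliced at one unknown time, the number of comparison sets becomes at most $(n+1)^2|\mathcal S|^3$. Thus a change of the marginal distribution at a change-point does not affect the condition $\eta=o(n)$.

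### 2.2 BLIND RECALIBRATION

On any fixed large set of times, about a fraction $u$ of the observations lies below the true curve $h(u)$. We look for a curve that has this property on all comparison sets. For $A\subset[n]$, define
$$\mathcal D_A(q,u):=\max_{S\in\mathcal S}\ |S\cap A|^{-1/2}\,\Big|\sum_{t\in S\cap A}\big(\mathbf 1\{Z_t\le q_t\}-u\big)\Big|,$$
where empty sets contribute $0$. Let $\hat q(u)$ minimize $\mathcal D_A(\cdot,u)$ over $Q$, and put
$$\hat U_t:=\int_0^1\mathbf 1\{Z_t>\hat q_t(u)\}\,du .\tag{1}$$

The criterion depends on $q$ only through a binary vector, so the minimum is attained. By the Jankov–von Neumann selection theorem, $\hat q(u)$ can be chosen as a universally measurable function of $u$, $A$ and $(Z_t)_{t\in A}$. We fix such a choice. Except in Section 3.1, we take $A=[n]$ and omit the subscript.

The error is controlled by
$$\Delta_A(u):=\max_{S\in\mathcal S}\ |S\cap A|^{-1/2}\,\Big|\sum_{t\in S\cap A}(B_t(u)-u)\Big| ,$$
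which does not involve the calibration. To allow calibrations that belong to $Q$ only approximately, define the *misfit*
$$a:=\frac1n\int_0^1m(u)\,du,\qquad m(u):=\min_{q\in Q}\#\{t:\mathbf 1\{Z_t\le q_t\}\ne B_t(u)\}.$$
If $h$ belongs to $Q$, then $a=0$. If $k$ of the observations are then replaced by outliers, $a\le k/n$.

For $u\neq v$, we also write
$$S(u,v):=\begin{cases}\{t:\hat q_t(u)>h_t(v)\}&\text{if }v>u,\\ \{t:h_t(v)>\hat q_t(u)\}&\text{if }v<u.\end{cases}$$

**Lemma 1** *The following statements hold for every realization.*

(a) *For $A=[n]$,*
$$\frac1n\sum_t|\hat U_t-U_t|\le\frac3{\sqrt n}\int_0^1\Delta(u)\,du+4\sqrt a .$$

(b) *If $h$ belongs to $Q$, then for every $A$ and all $u\ne v$,*
$$|S(u,v)\cap A|\le\frac{(\Delta_A(u)+\Delta_A(v))^2}{(u-v)^2}.$$

(c) *If $h$ belongs to $Q$ and $A=[n]$, then for every $\lambda>0$,*
$$M_\lambda:=\#\{t:|\hat U_t-U_t|>2\lambda\}\le8\lambda^{-3}\int_0^1\Delta(u)^2\,du .$$

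*Proof.* (a) Fix $u$, and let $q$ attain $m=m(u)$. Altering $m$ indicators changes a sum over $S$ by at most $\min(m,|S|)\le\sqrt{m|S|}$. Hence
$$\mathcal D(\hat q,u)\le\mathcal D(q,u)\le\Delta(u)+\sqrt m.$$

On the comparison set $S=\{t:\hat q_t>q_t\}$ we have $\mathbf 1\{Z_t\le\hat q_t\}\ge\mathbf 1\{Z_t\le q_t\}$. The number of $t\in S$ at which these indicators differ is therefore the difference of their sums over $S$. This is at most $2(\Delta(u)+\sqrt m)\sqrt{|S|}$. The same bound holds for the disjoint set $S'=\{t:q_t>\hat q_t\}$, and $\sqrt{|S|}+\sqrt{|S'|}\le\sqrt{2n}$. Consequently,
$$\#\{t:\mathbf 1\{Z_t\le\hat q_t\}\ne B_t(u)\}\le2\sqrt{2n}\,(\Delta(u)+\sqrt m)+m\le3\sqrt n\,\Delta(u)+4\sqrt{nm}.$$
Now integrate over $u$, using $U_t=\int_0^1(1-B_t(u))\,du$ and Jensen's inequality.

(b) Since $h(u)\in Q$, we have $\mathcal D_A(\hat q(u),u)\le\Delta_A(u)$. Moreover, $S(u,v)\in\mathcal S$. Let $v>u$ and $s=|S(u,v)\cap A|$. On $S(u,v)$ we have $\mathbf 1\{Z_t\le\hat q_t(u)\}\ge B_t(v)$, so
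$$(v-u)s-\Delta_A(v)\sqrt s\ \le\sum_{t\in S(u,v)\cap A}\big(\mathbf 1\{Z_t\le\hat q_t(u)\}-u\big)\ \le\ \Delta_A(u)\sqrt s .$$
This gives the claim. The case $v<u$ is symmetric.

(c) We may assume $\lambda<1$. If $u>U_t+\lambda$ and $Z_t>\hat q_t(u)$, then $t\in S(u,u-\lambda)$. If $u<U_t-\lambda$ and $Z_t\le\hat q_t(u)$, then $t\in S(u,u+\lambda)$. By (1) and (b),
$$\sum_t(|\hat U_t-U_t|-\lambda)_+\le\int_\lambda^1|S(u,u-\lambda)|\,du+\int_0^{1-\lambda}|S(u,u+\lambda)|\,du\le\frac8{\lambda^2}\int_0^1\Delta(u)^2\,du .$$
The left side is at least $\lambda M_\lambda$. □

### 2.3 RECOVERING ORDINAL PATTERNS

It remains to bound $\Delta$. Condition (A2) provides no exponential inequality for a union bound, so we use mutual information instead.

**Theorem 1** *Suppose that* (A1) *and* (A2) *hold.*

(a) *If $\eta(Q_n)=o(n)$ and $\mathbb Ea\to0$, then*
$$\mathbb E\,\frac1n\sum_t|\hat U_t-U_t|\to0 .$$
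*Moreover, for every $d$, the expected number of times at which $\hat U$ and $U$ have different ordinal patterns of order $d$ is $o(n)$.*

(b) *If* (A3) *holds and $h$ belongs to $Q$, then for every $n$ and $\lambda>0$,*
$$\mathbb E\,\frac1n\sum_t|\hat U_t-U_t|\le6\sqrt{\frac{\nu\kappa\eta}{n}},\qquad\mathbb EM_\lambda\le\frac{32\,\nu\kappa\eta}{\lambda^3}.$$

*Proof.* (a) Fix $u$, write $B_t=B_t(u)$, and let
$$\Delta^*:=\max_{S\in\mathcal S}\Big|\sum_{t\in S}(B_t-u)\Big|.$$
Each sum is at most $|S|$ in absolute value, so $\Delta(u)^2\le\Delta^*\le n$. Let $Y$ record a maximizing set and the sign of its sum. Its Shannon entropy satisfies $H(Y)\le\eta$. Conditioning on $Y$, and then applying the inequalities of Pinsker, Jensen and Cauchy–Schwarz, gives
$$\mathbb E\Delta^*\le\sum_t\mathbb E\big|\mathbb E[B_t\mid Y]-u\big|\le\Big(\frac n2\sum_tI(B_t;Y)\Big)^{1/2}.\tag{2}$$

Let $\iota(k)$ be the maximum over the regimes of $I(B_0;B_{-k},B_{-k-1},\dots)$. By (A2) and reverse martingale convergence, $\iota(k)\to0$.

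Divide $[n]$ into at most $\nu k$ sets, according to the regime and the residue modulo $k$. For each such set $T$, the chain rule gives $H((B_t)_{t\in T})\ge\sum_{t\in T}H(B_t)-|T|\iota(k)$. Hence
$$\sum_{t\in T}I(B_t;Y)\le\sum_{t\in T}H(B_t)-H\big((B_t)_{t\in T}\mid Y\big)\le|T|\iota(k)+\eta .$$
Substituting in (2), we obtain
$$\frac{\mathbb E\Delta(u)^2}n\le\Big(\frac{\iota(k)}2+\frac{\nu k\eta}{2n}\Big)^{1/2}.$$
Letting first $n$ and then $k$ tend to infinity shows that $\mathbb E\Delta(u)^2/n\to0$. Dominated convergence in $u$ and Lemma 1(a) prove the first assertion.

A pattern is correct if the signal values in its window are more than $2\lambda$ apart and each is estimated to within $\lambda$. The expected number of wrong patterns is therefore at most
$$\nu d+n\max_{\text{regimes}}\mathbb P\Big(\min_{0\le i<j\le d}|U_i-U_j|\le2\lambda\Big)+\frac{d+1}\lambda\,\mathbb E\sum_t|\hat U_t-U_t| .$$
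Divide by $n$, let $n\to\infty$, and then let $\lambda\to0$, using (A1).

(b) By Hölder's inequality, the bound in (A3) holds for the whole signal with the constant $\kappa'=\nu\kappa$. A union bound gives $\mathbb P(\Delta(u)^2>y)\le e^{\eta-y/(2\kappa')}$, and so
$$\mathbb E\Delta(u)^2\le2\kappa'(\eta+1)\le4\kappa'\eta .\tag{3}$$
Now apply parts (a) and (c) of Lemma 1. □

The bound on $M_\lambda$ depends on $n$ only through $\eta$. The calibration may distort every observation, yet on average only $O(\eta)$ observations remain badly distorted.

**Remark 1.** Condition (A3) holds if $U_t=\Phi(X_t)$, where $\Phi$ is the standard normal distribution function and $X$ is a standardized stationary Gaussian process with bounded spectral density. In this case, all covariance matrices of $X$ are at most $pI$ for some $p$. Theorem 1(i) of Chen et al. (2015) then gives $\mathbb E\prod_tf_t(X_t)\le\prod_t\|f_t(X_t)\|_p$ for $f_t\ge0$. Hoeffding's lemma yields $\kappa=p/4$.

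Condition (A3) also holds if $|\mathbb E[B_t(u)\mid U_s,U_{s-1},\dots]-u|\le\varphi(t-s)$ for $t\ge s$, where $\varphi$ is nonincreasing and summable. The martingale differences of the sum in (A3) are then bounded by $2\sum_{t\in S,\,t\ge s}\varphi(t-s)$. By Young's inequality, the squares of these bounds add up to at most $4(\sum_k\varphi(k))^2|S|$. The Azuma–Hoeffding bound gives (A3).

**Remark 2.** Ergodicity cannot replace (A2). Let $V$ be white noise, and let $c_t$ alternate between $0$ and $1$ with a random phase. Then $(V_t+c_t)/2$ is an undistorted ergodic signal with no monotone patterns of order $2$. It is also white noise under a calibration of period two.

Nor can stationary increments replace stationarity. Let $X_t=t+\epsilon_t$, with $\epsilon_t$ i.i.d. uniform on $(-0.45,0.45)$. For each parity, take an increasing homeomorphism that equals $s+2(x-s)$ whenever $|x-s|\le0.45$ and the integer $s$ has that parity. Applied alternately, these two maps turn the increasing process $X_t$ into the non-monotone process $t+2\epsilon_t$. Both processes have stationary $1$-dependent increments.

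## 3 MAXIMUM MEAN DISCREPANCY AFTER RECALIBRATION

Suppose that there are two regimes and that the first ends at time $\tau$. To avoid choosing an order, we use all orders at once. Let $(e_\pi)$ be orthonormal vectors indexed by the patterns of all orders, and let $\hat\pi_d(t)$ be the pattern of $\hat U$ of order $d$ at time $t$. Put
$$\hat\xi_t:=\sum_{1\le d<t}2^{-d/2}e_{\hat\pi_d(t)},\qquad\mathrm{MMD}(k):=\Big\|\frac1k\sum_{t\le k}\hat\xi_t-\frac1{n-k}\sum_{t>k}\hat\xi_t\Big\| .$$
This is the discrepancy of Gretton et al. (2007) for the kernel $\langle\hat\xi_s,\hat\xi_t\rangle$. Let $\hat\tau$ maximize $k(n-k)\,\mathrm{MMD}(k)$ over $1\le k<n$.

**Theorem 2** *Suppose that* (A1) *and* (A2) *hold, that $\tau/n\to\theta\in(0,1)$, and that the two regimes have different ordinal pattern distributions of some order. Let $\eta(Q_n)=o(n)$.*

(a) *If $\mathbb Ea\to0$, then $(\hat\tau-\tau)/n\to0$ in probability.*

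(b) *If* (A3) *holds and $h$ belongs to $Q_n$, then $\hat\tau-\tau=O_P(\eta(Q_n))$.*

*Proof.* Let $\xi_t$ be defined like $\hat\xi_t$, but using all orders $d\ge1$ and the two-sided regime in force at time $t$. Its mean is $\mu_-$ for $t\le\tau$ and $\mu_+$ for $t>\tau$, where $\mu_-\neq\mu_+$. Put
$$c:=\tfrac12\theta(1-\theta)\|\mu_--\mu_+\|,\qquad\varepsilon:=c/16.$$
For $0\le k\le n$, let $I_k=(\min(k,\tau),\max(k,\tau)]$ and $\mathbf e(k):=\sum_{t\in I_k}(\hat\xi_t-\mathbb E\xi_t)$.

Choose $d$ with $2^{1-d}\le\varepsilon^2$. Choose $\lambda$ such that, in both regimes, a window of $d+1$ values contains two values within $4\lambda$ of each other with probability less than $\varepsilon$. Call this event a near tie.

Suppose that the window ending at $t$ lies in one of the two intervals, has no near tie, and contains no time counted by $M_\lambda$. Then the patterns of orders up to $d$ are correct, so $\|\hat\xi_t-\xi_t\|\le\varepsilon$. In all other cases, $\|\hat\xi_t-\xi_t\|\le2$.

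Apply the ergodic theorem forwards and backwards from $\tau$. It shows that $\|\sum_{t\in I_k}(\xi_t-\mathbb E\xi_t)\|$ and the number of near ties in $I_k$ are both at most $\varepsilon|I_k|+O_P(1)$, simultaneously for all $k$. By stationarity, the $O_P(1)$ term does not depend on the position of $\tau$. Therefore
$$\|\mathbf e(k)\|\le4\varepsilon|k-\tau|+\Xi\quad\text{for all }k,\qquad\Xi=O_P(1)+2(d+1)M_\lambda .\tag{4}$$
By Theorem 1, $\Xi=o_P(n)$ in both cases, and $\Xi=O_P(\eta)$ in case (b).

The estimator maximizes $\|\mathbf v(k)\|$, where $\mathbf v(k):=\sum_{t\le k}\hat\xi_t-\frac kn\sum_{t\le n}\hat\xi_t$. With $\theta_n=\tau/n$, direct calculation gives
$$\mathbf v(\tau)=n\theta_n(1-\theta_n)(\mu_--\mu_+)+(1-\theta_n)\mathbf e(0)-\theta_n\mathbf e(n),$$
$$\mathbf v(k)=\begin{cases}\frac k\tau\,\mathbf v(\tau)+\frac{\tau-k}\tau\,\mathbf e(0)-\mathbf e(k)&\text{if }k<\tau,\\[3pt] \frac{n-k}{n-\tau}\,\mathbf v(\tau)-\frac{k-\tau}{n-\tau}\,\mathbf e(n)+\mathbf e(k)&\text{if }k>\tau.\end{cases}$$
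By the first identity and (4), with probability tending to one,
$$\|\mathbf v(\tau)\|-\max(\|\mathbf e(0)\|,\|\mathbf e(n)\|)\ge cn.$$
On this event, the second identity and (4) give
$$\|\mathbf v(k)\|\le\|\mathbf v(\tau)\|-(c-4\varepsilon)|k-\tau|+\Xi.$$
Hence $|\hat\tau-\tau|\le2\Xi/c$. □

### 3.1 TESTING FOR SIGNIFICANCE

Tests depend on fluctuations of order $n^{-1/2}$. These are much smaller than the recalibration error $\sqrt{\eta/n}$, which cannot be improved in general (Theorem 4). Nevertheless, the first-order effect of this error can be removed.

Fix a pattern $\pi=(r_0,\dots,r_d)$ and consider a single regime. Write $\mathbf U_t=(U_t,\dots,U_{t-d})$. Let $p$ be the probability of $\pi$, and let $\hat p$ be its relative frequency in the unobserved signal $U_1,\dots,U_n$. We need the following condition.

(A4) The $\beta$-mixing coefficients of the signal decay geometrically. There is a constant $C_0$ such that, for each $j$ and all small $b>0$, the conditional law of $\mathbf U_t$ given $U_{t-j}=v$ is $b^{-C_0}$-Lipschitz in $v\in[b,1-b]$ with respect to the Wasserstein-1 distance.

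Gaussian ARMA processes satisfy (A4). Their mixing property is due to Mokkadem (1988). The Lipschitz bound follows from Gaussian regression, because $(\Phi^{-1})'=O(1/b)$ on $[b,1-b]$.

Put $\Lambda=\lceil\log n\rceil$, $b=1/\Lambda$ and $L=\Lambda^3$. We construct an estimator $\tilde p$ in three steps.

1. Place in $[n]$ as many *pieces* of length $L+d$ as possible, separated by gaps of length $\Lambda^2$. Mark each piece independently with probability $b$. Compute $\hat U$ from (1), with $A$ the union of the marked pieces.

2. Let $T$ consist of the last $L$ times of each unmarked piece, and put $n'=|T|$. To break ties, set $\tilde U_t=\hat U_t+\zeta_t/n$, with independent variables $\zeta_t$ uniform on $(0,1)$. For $t\in T$ and $0\le j\le d$, form the ranks
$$R_{t,j}:=\frac1{n'}\#\{s\in T:\tilde U_{s-j}\le\tilde U_{t-j}\}.$$

3. Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $\mathbf u=(u_0,\dots,u_d)$, define the spacings $s_0=1-u_{r_0}$, $s_i=u_{r_{i-1}}-u_{r_i}$ for $1\le i\le d$, and $s_{d+1}=u_{r_d}$. Put
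$$f(\mathbf u):=\prod_{i=0}^{d+1}\sigma(s_i/b),\qquad\tilde p:=\frac1{n'}\sum_{t\in T}f(R_{t,0},\dots,R_{t,d}).$$

Thus $f$ is a smoothed indicator of $\pi$. Since $n'/n\to1$ in probability, the value of $\tilde p$ when $T$ is empty is immaterial.

**Theorem 3** *Suppose that there is one regime, satisfying* (A1) *and* (A4)*. There are a constant $C$ and numbers $c_n\to0$, independent of the class and the calibration, with the following property. For every sequence of classes $Q_n$ and non-random calibrations belonging to them,*
$$\tilde p-\hat p-c_n=o_P(n^{-1/2})+O_P\Big(\frac{\eta(Q_n)(\log n)^C}n\Big).$$

*Proof.* The joint law of the signal on the pieces is within total variation distance $n\beta(\Lambda^2)\to0$ of the product of its marginal laws. Steps 1–3 concern only the pieces, so in these steps we may take them to be independent. The constant $C$ may increase from line to line.

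*Step 1: the error outside the marked pieces.* Put $L'=L+d$. Given the marks, a sum over $S\cap A$ splits into independent contributions of the pieces, whose squared ranges add up to at most $L'|S\cap A|$. Hoeffding's lemma and the argument for (3) give $\mathbb E\Delta_A(u)^2\le L'\eta$.

Next we compare $|S|$ with $|S\cap A|$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, independence of the marks gives
$$\mathbb E\,e^{-|S\cap A|/L'}\le e^{-b|S|/(2L')}.$$
Hence $Y:=\max_{S\in\mathcal S}(b|S|/2-|S\cap A|)/L'$ satisfies $\mathbb Ee^Y\le|\mathcal S|$, and so $\mathbb EY\le\eta$. Every comparison set obeys $|S|\le(2/b)(|S\cap A|+L'Y)$. By Lemma 1(b),
$$\mathbb E|S(u,v)|\le\frac{10L'\eta}{b(u-v)^2}.\tag{5}$$

Let $y_t(u)$ be the Lebesgue measure of $\{v:h_t(v)\le\hat q_t(u)\}$. If $|y_t(u)-u|>\lambda$, then $t$ lies in $S(u,u+\lambda)$ or in $S(u,u-\lambda)$. Integrate the number of such $t$ against $2\lambda\,d\lambda$, using the bound $n$ for $\lambda\le n^{-1/2}$ and (5) otherwise. This gives
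$$\mathbb E\sum_t(y_t(u)-u)^2=O(\Lambda^5\eta),\quad\text{uniformly in }u.$$

We have $\hat U_t=\psi_t(U_t)$, where $\psi_t(v):=\int_0^1\mathbf 1\{h_t(v)>\hat q_t(u)\}\,du$. Let $E_v$ be the set of $u$ for which this indicator differs from $\mathbf 1\{v>u\}$. Then
$$(\psi_t(v)-v)^2\le\mathrm{Leb}(E_v)^2\le4\int_{E_v}|u-v|\,du .$$
Also, $u\in E_v$ only if $v$ lies between $u$ and $y_t(u)$. By Fubini's theorem, $\int(\psi_t(v)-v)^2\,dv\le2\int(y_t(u)-u)^2\,du$. Therefore
$$\mathcal E:=L+\sum_t\int_0^1(\psi_t(v)-v)^2\,dv=O_P(\Lambda^5\eta).\tag{6}$$

In Steps 2 and 3, we condition on the marks and on the signal in $A$. Because $h$ is non-random, this fixes the functions $\psi_t$. The unmarked pieces remain independent, with their original law.

*Step 2: the error of the ranks.* Fix $j$. Let $R^0_t$ be defined like $R_{t,j}$, with $U$ in place of $\tilde U$. Let $G_s$ be the distribution function of $\tilde U_{s-j}$, and let $\bar G$ be the average of $G_s$ over $s\in T$.

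Each of $R^0_t-U_{t-j}$ and $R_{t,j}-\bar G(\tilde U_{t-j})$ is a sum of contributions from $n'/L$ pieces, each bounded by $L/n'$. Given the piece containing $t$, the other contributions are independent and centered. Both differences therefore have second moment at most $2L/n'$.

Among all arrangements of $1/n',\dots,1$, the vector $(R_{t,j})_{t\in T}$ is closest to $(\tilde U_{t-j})_{t\in T}$ in the Euclidean norm. In particular, it is at least as close as $(R^0_t)$. The triangle inequality now gives
$$\mathbb E\sum_{t\in T}(R_{t,j}-U_{t-j})^2=O(\mathcal E),\qquad\mathbb E\sum_{t\in T}\big(\bar G(\tilde U_{t-j})-U_{t-j}\big)^2=O(\mathcal E).\tag{7}$$

*Step 3: expansion.* The first and second derivatives of $f$ are $O(\Lambda)$ and $O(\Lambda^2)$. By Taylor's formula and (7),
$$n'\tilde p=\sum_{t\in T}f(\mathbf U_t)+\sum_{j=0}^d\sum_{t\in T}\partial_jf(\mathbf U_t)(R_{t,j}-U_{t-j})+O_P(\Lambda^2\mathcal E).$$
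For fixed $j$, write $\partial_jf(\mathbf U_t)=w_j(U_{t-j})+w'_t$, where
$$w_j(v):=\mathbb E[\partial_jf(\mathbf U_t)\mid U_{t-j}=v].$$

The function $w_j$ is $O(\Lambda)$ and vanishes outside $(b,1-b)$. By (A4), applied on $[b/2,1-b/2]$, it is Lipschitz on $[0,1]$ with constant $O(\Lambda^C)$. Put $W_j(v):=\int_0^vw_j$. By (7),
$$\sum_{t\in T}w_j(U_{t-j})(R_{t,j}-U_{t-j})=\sum_{t\in T}W_j(R_{t,j})-\sum_{t\in T}W_j(U_{t-j})+O_P(\Lambda^C\mathcal E).$$
The ranks are a permutation of $1/n',\dots,1$. Hence the first sum on the right equals $n'\int_0^1W_j+O(\Lambda)$, whatever the calibration.

The contribution of $w'_t$ is
$$\sum_{t\in T}w'_t\big(\bar G(\tilde U_{t-j})-U_{t-j}\big)+\frac1{n'}\sum_{t,s\in T}w'_t\big(\mathbf 1\{\tilde U_{s-j}\le\tilde U_{t-j}\}-G_s(\tilde U_{t-j})\big).$$
Here $w'_t=O(\Lambda)$, and $w'_t$ has mean zero given $(U_{t-j},\zeta_{t-j})$. The first sum thus splits into independent centered contributions of the pieces. By (7), its variance is $O(\Lambda^2L\mathcal E)$.

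In the double sum, group the terms by the pieces containing $t$ and $s$. Each group is $O(\Lambda L^2)$. A group belonging to two distinct pieces is centered given either piece, so such groups are orthogonal unless they involve the same two pieces. There are $n'/L$ diagonal groups and at most $(n'/L)^2$ others. After division by $n'$, the double sum is therefore $O_P(\Lambda L)$.

Combining these estimates with (6), we obtain
$$\tilde p=\frac1{n'}\sum_{t\in T}\Big[f(\mathbf U_t)-\sum_j\Big(W_j(U_{t-j})-\int_0^1W_j\Big)\Big]+O_P\Big(\frac{\Lambda^C\eta}n\Big).\tag{8}$$
By the total variation bound, (8) also holds under the original law, to which we now return.

*Step 4: cancellation of the marginal terms.* Let $\Gamma_i\ge0$ be the derivative of $\prod_k\sigma(s_k/b)$ with respect to $s_i$. Then $\partial_{r_i}f=\Gamma_{i+1}-\Gamma_i$. These derivatives vanish unless $\mathbf U_t$ has the pattern $\pi$. In that case, $v$ lies in the spacing with index $i(v):=\#\{j:U_{t-j}>v\}$, and the following sum telescopes:
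$$\sum_jW_j(v)=\mathbb E\sum_j\partial_jf(\mathbf U_t)\mathbf 1\{U_{t-j}\le v\}=\mathbb E\Gamma_{d+1}-\chi(v),\qquad\chi(v):=\mathbb E\Gamma_{i(v)} .$$

We have $\Gamma_i=O(1/b)$, and $\Gamma_i=0$ unless $b<s_i<2b$. So $\Gamma_{i(v)}\neq0$ requires some $U_{t-j}$ to lie within $2b$ of $v$, which has probability at most $4b(d+1)$. Thus $\chi$ is bounded uniformly in $n$. Furthermore,
$$\int_0^1\chi=\mathbb E\sum_is_i\Gamma_i=O\Big(\sum_i\mathbb P(0<s_i<2b)\Big)\to0 .$$

Let $I_t$ indicate the pattern $\pi$ at time $t$, and put $g_t:=f(\mathbf U_t)-I_t+\chi(U_t)$. By (A1), $f(\mathbf U_t)\to I_t$ almost surely. Hence $g_t$ is bounded, $\mathbb Eg_t^2\to0$, and $c_n:=\mathbb Ef(\mathbf U_t)-p\to0$. The bracket in (8) equals
$$I_t+c_n+(g_t-\mathbb Eg_t)+\sum_j\big(W_j(U_t)-W_j(U_{t-j})\big).$$

We sum these terms over $T$, which is independent of the signal. Geometric mixing and dominated convergence give $\sum_k|\mathrm{Cov}(g_0,g_k)|\to0$. So the third term contributes $o_P(\sqrt n)$.

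The last term telescopes within each piece to a centered variable of size $O(\Lambda)$. By mixing, its total has variance $O(\Lambda^2n/L)=o(n)$.

Finally, $n'/n\to1$ and $(I_t)$ has summable covariances. Hence the average of $I_t$ over $T$ is $\hat p+o_P(n^{-1/2})$. □

As in Sinn et al. (2012), divide a series into a fixed number of equal blocks, and compute $\tilde p$ for each block and each pattern of order $d$. Restricting a class to a block does not increase its entropy. If there is no change, $c_n$ cancels in the differences between blocks.

Consequently, if $\eta\le n^\alpha$ with $\alpha<1/2$, these differences agree with those of the undistorted signal up to $o_P(n^{-1/2})$. This remains true under every contiguous sequence of alternatives. Tests based on the limit law of the scaled differences thus keep their asymptotic level and local power.

### 3.2 RELATED WORK

Ordinal change-point methods were developed further by Unakafov and Keller (2018) and Betken et al. (2025). These methods use the patterns of the observed series, so the distortions considered here affect them. Khaleghi and Ryabko (2016) locate changes between stationary ergodic processes, and our weighted sum over all orders is analogous to their distributional distance. The weight $k(n-k)$ is classical (Brodsky and Darkhovsky, 1993).

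The principle that zero-entropy processes can be separated from K-processes goes back to Furstenberg (1967); see also Furstenberg et al. (1995) and Garbit (2011). That work concerns the exact filtering of stationary processes from their sum. Lev et al. (2015) study recovery from a given set of sequences in Gaussian white noise.

The closest statistical result we know is due to McGoff and Nobel (2020). They show that empirical risk minimization over a compact zero-entropy family of dynamical models separates a signal from additive i.i.d. noise, and that it can fail for positive entropy. In our setting, the distortion is an arbitrary increasing map at each time, and the class need not be compact or shift-invariant. The random component is any K-process satisfying (A1), and the lower bounds apply to all estimators.

Portier and Segers (2018) show that estimating smooth conditional margins of i.i.d. data does not alter the limit law of the empirical copula. Theorem 3 is a result of this kind for dependent data, with an entropy bound in place of smoothness of the margins.

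Several of our tools are borrowed. The criterion $\mathcal D_A$ combines the comparison sets of Yatracos (1985) with sign-based fitting as in Rousseeuw and Hubert (1999) and Dümbgen and Johns (2004). Bounding a selection bias by mutual information follows Russo and Zou (2016). Sample splitting is used as in Bickel (1982), and the expansion of rank statistics is in the tradition of Ruymgaart et al. (1972).

## 4 LOWER BOUNDS

The bounds in this section apply to all estimators, including those that know the laws of the regimes. They use only calibrations that are independent of the signal.

### 4.1 RECOVERY

Call a sequence of classes $(Q_n)$ *removable* if some estimator achieves $\mathbb E\frac1n\sum_t|\hat U_t-U_t|\to0$ for white noise, uniformly over the non-random calibrations belonging to $Q_n$.

This is equivalent to recovering all but $o(n)$ patterns of every fixed order. One direction was shown in the proof of Theorem 1. For the other, the pattern of order $d$ gives the proportion of $U_{t-1},\dots,U_{t-d}$ that lie below $U_t$. This proportion estimates $U_t$ with mean error at most $1/(2\sqrt d)$, and we may let $d$ grow slowly with $n$.

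**Theorem 4**

(a) *For finite-state classes with fixed $J$, removability is equivalent to $\log|\mathcal C_n|=o(n)$, and also to $\eta(Q_n)=o(n)$.*

(b) *For linear classes, removability is equivalent to $\dim Q_n=o(n)$, and also to $\eta(Q_n)=o(n)$.*

(c) *If $D$ divides $n$, there is a class with $\eta=(D+1)\log2$ for which every estimator has worst-case mean error at least $c\sqrt{\eta/n}$ under white noise. Here $c>0$ is an absolute constant.*

*Proof.* In (a) and (b), the size condition implies $\eta=o(n)$ by Section 2.1, and this implies removability by Theorem 1. It remains to show that removability implies the size condition.

Put $X_t=\Phi^{-1}(U_t)$ and $\hat X_t=\Phi^{-1}(\hat U_t)$, where we may assume $\hat U_t\in[0,1]$. Since $\Phi^{-1}$ is uniformly continuous on compact subsets of $(0,1)$, removability implies
$$\frac1n\sum_t\mathbb P(|\hat X_t-X_t|\ge x)\to0\quad\text{for every }x>0.\tag{9}$$
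By averaging, this also holds for random calibrations independent of the signal.

(a) Suppose that $\log|\mathcal C_n|\ge J\varepsilon n$ for some $\varepsilon>0$ and infinitely many $n$. A schedule is determined by the indicator vectors of its $J$ states. So some state has at least $e^{\varepsilon n}$ distinct indicator vectors. Let $v$ be uniform on these vectors, and put
$$h_t(u)=\Phi^{-1}(u)+\sqrt\varepsilon\,v_t.$$
This calibration belongs to $Q_n$. Comparison with the standard Gaussian law gives $I(v;Z)\le\varepsilon n/2$, and hence $H(v\mid Z)\ge\varepsilon n/2$.

By (9), however, $\mathbf 1\{Z_t-\hat X_t>\sqrt\varepsilon/2\}$ estimates $v_t$ with average error probability tending to zero. Fano's inequality, applied coordinatewise, gives $H(v\mid Z)=o(n)$. This is a contradiction.

(b) Let $P$ be the orthogonal projection onto $Q_n$, and let $G$ be an independent standard Gaussian vector. Put $h_t(u)=\Phi^{-1}(u)+(PG)_t$. Given $Z=X+PG$, the vector $X$ is Gaussian with covariance
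$$I-(I+P)^{-1}=P/2.$$
If $\dim Q_n\ge\varepsilon n$, at least $\varepsilon n/2$ diagonal entries of $P$ are at least $\varepsilon/2$. At each of these times, any estimator misses $X_t$ by at least $\sqrt\varepsilon/2$ with probability greater than $0.3$. This contradicts (9).

(c) Take the curves that are constant on each of $D$ equal intervals, so that $|\mathcal S|=2^D$. In the construction of (b), $X_t$ has conditional variance $s^2=D/(2n)$. Its conditional mean $m_t$ lies in $[-1,1]$ with probability at least $2/3$.

On that event, $\Phi(m_t+s)-\Phi(m_t-s)\ge2s\,\Phi'(2)$. Given $Z$, the variable $U_t$ falls below the lower of these two values with probability $\Phi(-1)$, and above the upper one with the same probability. The mean error is therefore at least a constant multiple of $s$. □

### 4.2 LOCATION

**Theorem 5** *For every $\rho\in(0,1/2)$, there are two regimes that satisfy* (A1)–(A3)*, have different pattern distributions of order $2$, and have the following properties. The worst case is taken over $\lfloor n/2\rfloor\le\tau\le3n/4$ and over non-random calibrations in the class.*

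(a) *For each integer $1\le k\le n/4$, there is a class with $\eta=(k+2)\log2$ such that every estimator has $\mathbb P(|\hat\tau-\tau|\ge k/2)\ge1/4$ in the worst case.*

(b) *For the class of curves with at most $\rho n$ jumps, every estimator has $\mathbb P(|\hat\tau-\tau|\ge\lfloor n/4\rfloor/2)\ge1/4-o(1)$ in the worst case.*

*Proof.* Let $c$ be the stationary Markov chain on $\{0,1\}$ that switches with probability $\rho$, and let $V$ be independent white noise. The first regime is $(V_t+c_t)/2$. The second is white noise independent of the first.

Both regimes are K-processes without ties, and both satisfy (A3) by Remark 1. An increasing triple has probability $1/6$ in the second regime. In the first, it has probability
$$\frac{(1-\rho)^2}6+\frac{\rho(1-\rho)}2=\frac{1+\rho-2\rho^2}6\neq\frac16 .$$

Put $\tau_1=\lfloor n/2\rfloor$ and $\tau_2=\tau_1+k$, and consider two laws of the observations. Under $\mathbb P_2$, the change is at $\tau_2$ and the calibration is the identity. Under $\mathbb P_1$, the change is at $\tau_1$. The calibration is then $h_t(u)=(u+c'_t)/2$ for $\tau_1<t\le\tau_2$, where $c'$ is an independent copy of $c$, and is the identity elsewhere.

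The two laws differ only in that one transition probability of the chain is replaced by $1/2$. Hence $\mathbb P_1\ge\mathbb P_2/2$, and so
$$\mathbb P_1(|\hat\tau-\tau_1|\ge k/2)+\mathbb P_2(|\hat\tau-\tau_2|\ge k/2)\ge1/2 .$$

Both calibrations belong to the class of curves that take a single value outside $(\tau_1,\tau_2]$. This class has $2^{k+1}$ comparison sets, and averaging over $c'$ proves (a). For (b), take $k=\lfloor n/4\rfloor$. The level curves then have at most $\rho n$ jumps with probability tending to one. □

### 4.3 TESTING

**Theorem 6** *Let $Q_n$ consist of the curves that take a single value outside a set of at most $2\sqrt n$ times. Then $\eta(Q_n)=O(\sqrt n\log n)$. For white noise and the increasing pattern of order $2$, no estimators $\tilde p$ and numbers $c_n$ satisfy*
$$\tilde p-\hat p-c_n=o_P(n^{-1/2})$$
*uniformly over the non-random calibrations belonging to $Q_n$.*

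*Proof.* Each comparison set or its complement has at most $4\sqrt n$ elements, which gives the entropy bound.

Mark each pair $\{2i-1,2i\}$ independently with probability $n^{-1/2}$. Put $h_t(u)=u/2$ at marked times and $h_t(u)=u$ otherwise. This calibration belongs to $Q_n$ with probability tending to one.

The likelihood ratio of $Z$ with respect to white noise has second moment at most $(1+3/n)^{n/2}\le e^{3/2}$. The law of $Z$ is therefore contiguous to that of white noise.

Write $\hat p(x)$ for the frequency of increasing triples in $x$, and suppose that the expansion holds. Applied to the identity calibration and transferred by contiguity, it gives $\tilde p(Z)-\hat p(Z)-c_n=o_P(n^{-1/2})$. Applied to $h$, it gives $\tilde p(Z)-\hat p(U)-c_n=o_P(n^{-1/2})$. Thus
$$\hat p(Z)-\hat p(U)=o_P(n^{-1/2}).\tag{10}$$

An isolated marked pair meets four triples. These are increasing with probabilities $1/24$, $1/12$, $1/3$ and $7/24$, whose sum exceeds $4/6$ by $1/12$. The difference between the numbers of increasing triples in $Z$ and in $U$ therefore has mean $\sqrt n/24+O(1)$.

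This difference is a sum of bounded, finitely dependent terms, each nonzero with probability $O(n^{-1/2})$. Its variance is thus $O(\sqrt n)$. Hence $\sqrt n\,(\hat p(Z)-\hat p(U))\to1/24$ in probability, contradicting (10). □

## 5 CONCLUSIONS

For stationary K-process regimes with continuous marginals and no ties, a calibration from a given class of sublinear entropy can be undone, even if it changes at every time point. For finite-state and linear classes, this condition is exact. Under the additional dependence conditions of Theorems 2 and 3, the entropy also bounds the cost of inference. The location error is $O_P(\eta)$, and for non-random calibrations, block tests lose nothing asymptotically until $\eta$ reaches $\sqrt n$, up to logarithmic factors.

The lower bounds for location and testing are worst-case statements over classes, and a particular class of large entropy may be less harmful. We have not characterized such classes, closed the logarithmic gap at $\sqrt n$, or determined which classes admit a fast version of the recalibration.

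## References

C. Bandt and B. Pompe (2002). Permutation entropy: a natural complexity measure for time series. *Phys. Rev. Lett.* 88.

A. Betken, G. Micali and J. Schmidt-Hieber (2025). Ordinal patterns based change point detection. *TEST*.

P. J. Bickel (1982). On adaptive estimation. *Ann. Statist.* 10.

B. E. Brodsky and B. S. Darkhovsky (1993). *Nonparametric Methods in Change-Point Problems.* Kluwer.

W.-K. Chen, N. Dafnis and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280. arXiv:1306.2410.

R. M. Dudley (1978). Central limit theorems for empirical measures. *Ann. Probab.* 6.

L. Dümbgen and R. B. Johns (2004). Confidence bands for isotonic median curves using sign tests. *J. Comput. Graph. Statist.* 13.

H. Furstenberg (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Math. Systems Theory* 1.

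H. Furstenberg, Y. Peres and B. Weiss (1995). Perfect filtering and double disjointness. *Ann. Inst. H. Poincaré Probab. Statist.* 31.

R. Garbit (2011). A note on Furstenberg's filtering problem. *Israel J. Math.* 182. arXiv:0905.3879.

A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola (2007). A kernel method for the two-sample-problem. *NIPS* 19.

A. Khaleghi and D. Ryabko (2016). Nonparametric multiple change point estimation in highly dependent time series. *Theoret. Comput. Sci.* 620.

N. Lev, R. Peled and Y. Peres (2015). Separating signal from noise. *Proc. London Math. Soc.* 110. arXiv:1312.6843.

K. McGoff and A. B. Nobel (2020). Empirical risk minimization and complexity of dynamical models. *Ann. Statist.* 48. arXiv:1611.06173.

A. Mokkadem (1988). Mixing properties of ARMA processes. *Stochastic Process. Appl.* 29.

F. Portier and J. Segers (2018). On the weak convergence of the empirical conditional copula under a simplifying assumption. *J. Multivariate Anal.* 166.

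V. A. Rokhlin and Ya. G. Sinai (1961). Construction and properties of invariant measurable partitions. *Dokl. Akad. Nauk SSSR* 141.

P. J. Rousseeuw and M. Hubert (1999). Regression depth. *J. Amer. Statist. Assoc.* 94.

D. Russo and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

F. H. Ruymgaart, G. R. Shorack and W. R. van Zwet (1972). Asymptotic normality of nonparametric tests for independence. *Ann. Math. Statist.* 43.

M. Sinn, A. Ghodsi and K. Keller (2012). Detecting change-points in time series by maximum mean discrepancy of ordinal pattern distributions. *UAI*.

A. M. Unakafov and K. Keller (2018). Change-point detection using the conditional entropy of ordinal patterns. *Entropy* 20. arXiv:1510.01457.

H. E. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Y. G. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
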